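# On the Limits of Halpern-Type Algorithms with Prescribed Coefficients in $p$-Uniformly Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** An averaging scheme builds its iterates from an initial point by evaluating a nonexpansive mapping and forming geodesic convex combinations, with coefficients that do not depend on the mapping. The iterations of Mann, Ishikawa and Halpern and their multi-step hybrids are examples. We say that a scheme converges on a space if it converges strongly to a fixed point for every nonexpansive self-mapping that has one. We prove that a scheme which converges on $\ell_2$ converges on no nonsmooth normed plane. We then show that, apart from classes of one-point spaces, some scheme converges on all complete $p$-uniformly convex metric spaces with parameter $c$ if and only if $p=c=2$. For each remaining pair $(p,c)$, all schemes fail on a single explicit renorming of $\ell_2$ that is real analytic away from the origin. We also prove that an infinite-dimensional Banach space admits an averaging scheme with a uniform rate of metastability if and only if it is uniformly smooth.

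**MSC:** 47H09; 47H10; 47J26; 46B20

**Keywords:** $p$-uniformly convex metric spaces; nonexpansive mappings; Halpern's iteration; strong convergence; uniform smoothness

## 1. Introduction

Let $X$ be a geodesic space and let $T:X\to X$ be nonexpansive, with nonempty fixed point set $F(T)$. A basic problem is to construct a sequence that converges strongly to a point of $F(T)$. The iteration of Mann [16] need not do so even in Hilbert space, as Genel and Lindenstrauss [8] showed. Browder [2] and Halpern [10] obtained strong convergence in Hilbert space by averaging with a fixed anchor $u$, and Wittmann [23] covered the iteration

$$x_1=u,\qquad x_{n+1}=\tfrac1{n+1}u\oplus\tfrac n{n+1}Tx_n. \tag{1.1}$$

Work of Reich, of Shioji and Takahashi, and of Saejung gives the following extension.

**Theorem 1.1** ([18, 19, 20]). *Let $C$ be a closed convex subset of a uniformly smooth Banach space or of a complete CAT(0) space, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For every $u\in C$, the sequence (1.1) converges strongly to a fixed point of $T$.*

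Many variants of (1.1) have been studied, among them combinations with Mann's iteration [5, 21]. A natural common setting for the linear and the nonlinear results is due to Naor and Silberman [17]. For $p>1$, a geodesic space is *$p$-uniformly convex with parameter $c>0$* if

$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2t(1-t)d(x,y)^p \tag{1.2}$$

for all $v,x,y$ and $t\in[0,1]$. Izuchukwu, Ogwo and Mewomo [13] studied in this setting the Halpern-type proximal point algorithm

$$y_n=J^{f_N}_{\lambda_n^{(N)}}\circ\cdots\circ J^{f_1}_{\lambda_n^{(1)}}x_n,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\big[\beta_nx_n\oplus(1-\beta_n)Ty_n\big], \tag{1.3}$$

where $J^{f}_\lambda$ is the $p$-resolvent of a convex function $f$. Their strong convergence theorem assumes $c\ge2$, and they identify the parameter $c$ as an obstacle to extending the known results. The assumption $c\ge2$ leaves only CAT(0) spaces (Remark 2.1). This raises the question whether (1.3), or any other arrangement of such steps, converges strongly on the classes given by other values of $p$ and $c$.

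We answer this question for all *averaging schemes*. These are the methods that use evaluations of $T$ and convex combinations with coefficients prescribed in advance. No restriction is placed on the number of inner steps, the memory or the regularity of the coefficients. We say that a scheme *converges on* $X$ if it converges strongly to a fixed point for every initial point and every nonexpansive $T:X\to X$ with $F(T)\neq\emptyset$. We prove the following.

- A scheme that converges on $\ell_2$ converges on no nonsmooth two-dimensional normed space (Theorem 3.8).
- Suppose that (1.2) can hold in a space with more than one point. Then some scheme converges on all complete spaces satisfying (1.2) if and only if $p=c=2$. In every other case, all schemes fail on one smooth renorming of $\ell_2$, which can be taken arbitrarily close to the Hilbert norm (Theorem 2.7).
- For an infinite-dimensional Banach space $X$, some scheme converges on all spaces finitely representable in $X$ if and only if $X$ is uniformly smooth. The same condition characterizes the existence of a scheme with a uniform rate of metastability on $X$ (Theorem 3.9).

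The last statement is a converse to the Banach space part of Theorem 1.1. It also shows that uniform smoothness cannot be removed from the metastability results of Kohlenbach and Sipoş [14] by passing to another averaging scheme. The restriction to prescribed coefficients is essential: an iteration that may compare distances converges on every complete $p$-uniformly convex space (Example 4.2).

The closest published counterexamples that we know treat particular methods. In Hilbert space they concern averaged iterations [8], alternating projections [11] and Cesàro means [1]. Our spiral of half-spaces follows the idea of [8, 11]. Oscillating drifts of nonexpansive mappings in finite dimension appear in Kohlberg and Neyman [15] and, for Browder's curve in the maximum norm, in Vigeral [22]. Random walks were used in the analysis of Mann's iteration in [4]. The new step here is Theorem 3.7. It shows that every scheme which escapes the spiral has a property, called leaking, that exposes it to an oscillating drift.

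Section 2 contains the definitions, the statement of the main theorem and a Markov chain that describes an arbitrary scheme. Section 3 contains the proofs. Section 4 gives two examples, and Section 5 discusses the scope of the results.

## 2. Preliminaries

### 2.1. Geometry of the Spaces

All linear spaces are real, and $|\cdot|$ denotes a Hilbert norm. We write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. Order and positive parts in $\ell_2$ are taken coordinatewise.

**Remark 2.1.** Suppose that a space satisfying (1.2) contains a segment $[0,\ell]$ with $\ell>0$. Taking $x=0$, $y=\ell$, $v=\ell/2$ and $t=1/2$ gives $c\le2^{3-p}$. Taking $v=0$, $x=\ell/2-\delta$, $y=\ell/2+\delta$ and $t=1/2$ gives $\delta^p=O(\delta^2)$, so $p\ge2$. We therefore call $(p,c)$ *admissible* if

$$p\ge2\quad\text{and}\quad0<c\le2^{3-p}.$$

The only admissible pair with $c\ge2$ is $(2,2)$, for which (1.2) is the CAT(0) inequality.

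**Definition 2.2.** A Banach space is *smooth* if each unit vector has only one norming functional. It is *uniformly smooth* if $\|x+ty\|+\|x-ty\|-2=o(t)$ as $t\downarrow0$, uniformly over unit vectors $x,y$. A Banach space $Y$ is *finitely representable* in $X$ if its finite-dimensional subspaces embed linearly into $X$ with distortion arbitrarily close to $1$.

We use four standard facts [3, 6, 9]:

- Ultrapowers of $X$ are finitely representable in $X$.
- Uniform smoothness passes to finitely representable spaces.
- $\ell_2$ is finitely representable in every infinite-dimensional Banach space (Dvoretzky's theorem).
- In a uniformly smooth space, every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.

**Definition 2.3.** Let $D$ be the diagonal operator on $\ell_2$ with entries $2^{-k}$, $k\ge1$. For $0<\varepsilon<1$, let $X_\varepsilon$ be $\mathbb R\oplus\ell_2$ with

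$$\|x\|_\varepsilon^2=|x|^2+\varepsilon\sqrt{s^2|x|^2+\langle Dy,y\rangle^2},\qquad x=(s,y). \tag{2.1}$$

The square root is the Hilbert norm of $(sx,\langle Dy,y\rangle)$ and is at most $|x|^2$. Hence

$$\|x\|_\varepsilon=\max_\omega N_\omega(x),\qquad N_\omega(x)^2=|x|^2+\varepsilon\big(s\langle\omega_1,x\rangle+\omega_2\langle Dy,y\rangle\big), \tag{2.2}$$

where $|\omega_1|^2+\omega_2^2\le1$. Each $N_\omega^2$ is a quadratic form lying between $(1-\varepsilon)|x|^2$ and $(1+\varepsilon)|x|^2$. Thus each $N_\omega$ is a Hilbert norm, and (2.1) defines an equivalent norm.

The expression under the square root is a continuous polynomial that is positive for $x\ne0$, so the norm is real analytic away from $0$. The norm is nondecreasing in the absolute value of each coordinate. The hyperplane $\{s=0\}$ is isometric to $\ell_2$, and the coordinate projection onto it has norm one.

### 2.2. Averaging Schemes

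**Definition 2.4.** A *word* is a formal expression obtained from the symbol $u$ by finitely many applications of the rules

$$W\mapsto TW,\qquad (W,W')\mapsto(1-t)W\oplus tW'\quad(t\in[0,1]).$$

An *averaging scheme* is any sequence $(W_n)$ of words. Once a mapping $T$ and a point $u$ are given, each word has a value, and we write $z_n$ for the value of $W_n$. In a normed space, $\oplus$ means the linear convex combination.

**Definition 2.5.** A scheme is *uniformly metastable* on a Banach space $X$ if for all $\delta>0$ and $g:\mathbb N\to\mathbb N$ there is $\Phi\in\mathbb N$ with the following property. Whenever $C\subseteq X$ is closed and convex with diameter at most $1$, $T:C\to C$ is nonexpansive and $u\in C$, some $N\le\Phi$ satisfies

$$\|z_n-Tz_m\|\le\delta\quad\text{for all }n,m\in[N,N+g(N)].$$

In a linear space, the value $x(W)$ of a word satisfies

$$x(W)=\pi(W)u+\sum_V\pi(W,V)\,Tx(V). \tag{2.3}$$

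Here $V$ runs over the proper subwords of $W$. The weights are nonnegative, sum to one and depend only on $W$. They are defined by $\pi(u)=1$ and $\pi(TV,V)=1$, and by averaging the weights in a convex combination.

We read these weights as a Markov chain $V_0=W,V_1,\dots,V_L$. At a word $V$ the chain stops with probability $\pi(V)$ and moves to $V'$ with probability $\pi(V,V')$. The number $L$ of moves is bounded for each $W$. For a function $f$ on words, a set $B$ of words and a sequence $\varphi:\mathbb N_0\to[0,\infty)$, put

$$\Pi f(W)=\sum_V\pi(W,V)f(V),\qquad Gf(W)=\mathbb E_W\sum_{r=1}^Lf(V_r),\qquad \widehat\varphi(W)=\mathbb E_W\varphi(L),$$

$$h_B(W)=\mathbb P_W(V_r\in B\text{ for some }0\le r\le L),\qquad R_{m,M}(W)=\mathbb P_W(m\le L\le M).$$

Informally, $R_{m,M}(W)$ is the share of the mass of $W$ to which $T$ has been applied between $m$ and $M$ times.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a given scheme and $f\ge0$, let

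$$\Lambda f=\lim_{n\to\mathcal U}f(W_n)\in[0,\infty].$$

The functional $\Lambda$ is monotone and finitely additive.

### 2.3. Some Remarks on Strong Convergence in $p$-Uniformly Convex Metric Spaces

**Remark 2.6.** If all $f_i=0$, the resolvents in (1.3) are the identity. With $x_1=u$, the algorithm is then an averaging scheme. The next theorem therefore applies to (1.3) for every prescribed choice of its parameters. It also applies to any modification obtained by adding or reordering steps of the same kind.

**Theorem 2.7.**

*(i) Let $0<\varepsilon<1$. For every averaging scheme there are a nonexpansive $T:X_\varepsilon\to X_\varepsilon$ with $F(T)=\{0\}$ and a point $u$ such that $\limsup_n\|z_n\|_\varepsilon>0$.*

*(ii) If $(p,c)\ne(2,2)$ is admissible, then $X_\varepsilon$ is $p$-uniformly convex with parameter $c$ for all sufficiently small $\varepsilon$.*

*(iii) Let $(p,c)$ be admissible. Some averaging scheme converges on every complete $p$-uniformly convex metric space with parameter $c$ if and only if $p=c=2$.*

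The proof uses the following properties of the chain.

**Lemma 2.8.** *Let $e,f$ be real functions on words.*

*(a) If $e\le\Pi(e+f)$, then $e\le Gf$. If $e=\Pi(e+f)$, then $e=Gf$.*

*(b) $G\widehat\varphi\le\sum_\ell\varphi(\ell)$.*

*(c) If $e\ge0$, $e\ge\Pi e$, and $e\ge r\ge0$ on $B$, then $e\ge rh_B$.*

*(d) If $f\ge0$ and $f+Gf\le1$, then $G(f1_B)\le h_B$.*

*Proof.* We have $Gf=\Pi(f+Gf)$. Also $h_B=1$ on $B$ and $h_B=\Pi h_B$ off $B$. Induction on the length of a word now gives (a) and (c). It also gives $f1_B+G(f1_B)\le h_B$ under the hypotheses of (d). For (b), the Markov property gives $G\widehat\varphi(W)=\mathbb E_W\sum_{r=1}^L\varphi(L-r)$. ∎

## 3. Main Results

We begin with the convexity of $X_\varepsilon$. For vectors $x,y$ and $t\in[0,1]$, write

$$z=(1-t)x+ty,\qquad h=\tfrac12(y-x),\qquad\tau=1-2t,\qquad w=4t(1-t)=1-\tau^2.$$

In a normed space, (1.2) is equivalent to

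$$\|z\|^p+c\,2^{p-3}w\|h\|^p\le(1-t)\|x\|^p+t\|y\|^p. \tag{3.1}$$

**Lemma 3.1.** *Let $p>2$. There are $r,\eta>0$ such that, in every Hilbert space, $S=(1-t)|x|^p+t|y|^p$ satisfies*

*(a) $S\ge2|z|^p+w|h|^p$ if $|\tau|\le r$ and $|z|\le r|h|$;*

*(b) $S\ge|z|^p+(1+\eta)w|h|^p$ otherwise.*

*Proof.* The case $h=0$ is trivial, so we may work in $\mathbb R^2$ with $h=(1,0)$. Put $v=z+\tau h$, so that $x=v-h$ and $y=v+h$. Taylor expansion at $(\tau,v)=0$ gives

$$S-w=\tau^2-p\tau v_1+\frac{p(p-1)}2v_1^2+\frac p2v_2^2+O(|\tau|^3+|v|^3).$$

The quadratic form is positive definite because $p>2$. Near the origin, $S-w$ is thus at least a positive multiple of $|z|^2$. This gives (a) for small $r$.

For (b), let $K_t$ be the tent function on $[-2t,2-2t]$ with height $1$ at $0$. For real $\zeta,\chi$, put

$$\Psi_1(t,\zeta,\chi)=\frac{p(p-1)}2\chi^2\int|\zeta+s\chi|^{p-2}K_t(s)\,ds.$$

Taylor's formula with integral remainder gives

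$$(1-t)|\zeta-2t\chi|^p+t|\zeta+(2-2t)\chi|^p-|\zeta|^p=w\,\Psi_1(t,\zeta,\chi).$$

For $0<\lambda<1$, the set $\{K_t>\lambda\}$ is an interval of length $2(1-\lambda)$ centred at $(1-\lambda)\tau$. If $\chi\ne0$, the integral of $|\zeta+s\chi|^{p-2}$ over it is at least $2|\chi|^{p-2}(1-\lambda)^{p-1}/(p-1)$, with equality only if the centre is $-\zeta/\chi$. Integrating in $\lambda$ gives $\Psi_1\ge|\chi|^p$. The inequality is strict if $\chi\neq0$ and $(t,\zeta)\ne(\frac12,0)$.

Let $\mu$ be the rotation invariant measure on the unit circle for which $|x|^p=\int|\langle x,e\rangle|^pd\mu(e)$. Then $S-|z|^p=w\Psi(t,z)$, where

$$\Psi(t,z)=\int\Psi_1(t,\langle z,e\rangle,\langle h,e\rangle)\,d\mu(e).$$

The function $\Psi$ is continuous on $[0,1]\times\mathbb R^2$, and $\Psi>1$ except at $(\frac12,0)$. On at least a third of the circle we have both $|\langle h,e\rangle|\ge\frac12$ and $|\langle z,e\rangle|\ge|z|/2$. Hence $\Psi\to\infty$ as $|z|\to\infty$, uniformly in $t$. Compactness gives (b). ∎

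**Lemma 3.2.** *Statement (ii) of Theorem 2.7 holds.*

*Proof.* Put $\kappa=\sqrt{(1-\varepsilon)/(1+\varepsilon)}$, so that $\kappa\|\cdot\|_\varepsilon\le N_\omega\le\|\cdot\|_\varepsilon$. Let $S_\varepsilon$ be the right side of (3.1) in $X_\varepsilon$. Choose $\omega$ with $N_\omega(z)=\|z\|_\varepsilon$.

If $p=2$, the Hilbert space identity for $N_\omega$ gives $S_\varepsilon\ge\|z\|_\varepsilon^2+\kappa^2w\|h\|_\varepsilon^2$. This suffices once $2\kappa^2\ge c$.

If $p>2$, take $\varepsilon$ so small that $(1+\eta)\kappa^p\ge1$ and $2\kappa^p\ge1$. If Lemma 3.1(b) applies to $N_\omega$, it gives

$$S_\varepsilon\ge\|z\|_\varepsilon^p+w\|h\|_\varepsilon^p.$$

Otherwise $|\tau|\le r$ and $\|z\|_\varepsilon\le r\|h\|_\varepsilon$. Choose $\omega'$ with $N_{\omega'}(h)=\|h\|_\varepsilon$. Then Lemma 3.1(a) applies to $N_{\omega'}$ and gives the same inequality. This is (3.1) with $c=2^{3-p}$. ∎

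We now fix an averaging scheme and examine it on the real line.

**Definition 3.3.** A *test family* is a sequence of odd nondecreasing functions $a_k:\mathbb R\to\mathbb R$, $k\geq1$, whose sum $a$ is $1$-Lipschitz and positive on $(0,\infty)$. Let $\sigma(s)=s-a(s)$, and let $s(W)\in[0,1]$ be the value of the word $W$ for the mapping $\sigma$ and $u=1$. Put $A_k=G(a_k\circ s)$. By (2.3) and Lemma 2.8(a),

$$\sum_kA_k=G(a\circ s)=1-s. \tag{3.2}$$

The scheme *leaks* if, for some test family and some $\beta>0$,

$$\Lambda\Big(\sum_{k>K}A_k\Big)\ge\beta\qquad\text{for all }K.$$

**Lemma 3.4.** *Suppose that the scheme leaks. Then it converges on no nonsmooth normed plane, and it satisfies the conclusion of Theorem 2.7(i) for every $\varepsilon\in(0,1)$.*

*Proof.* Put $\alpha_k=\Lambda A_k$, so that $\sum\alpha_k\le1$. We use a gliding hump argument. Choose alternately $n_1<n_2<\cdots$ and $0=K_0<K_1<\cdots$ so that

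$$\sum_{k\le K_{r-1}}|A_k(W_{n_r})-\alpha_k|\le\frac1r,\qquad\sum_{K_{r-1}<k\le K_r}A_k(W_{n_r})\ge\frac\beta2,\qquad\sum_{k>K_r}A_k(W_{n_r})\le\frac1r. \tag{3.3}$$

Let $g_r=\sum_{K_{r-1}<k\le K_r}a_k$. By monotonicity,

$$\sum_r|g_r(s)-g_r(s')|=|a(s)-a(s')|. \tag{3.4}$$

*A nonsmooth plane.* Let $e$ be a unit vector with distinct norming functionals $\psi_1,\psi_2$. Choose $v$ with $\psi_1(v)=1=-\psi_2(v)$. Then $\|sv+ye\|\ge|s|+|y|$. With $g=\sum_r(-1)^rg_r$, define

$$T(sv+ye)=\sigma(s)v+(y+g(s))e,\qquad u=v.$$

Suppose that two points differ by $sv+ye$. By (3.4), their images differ by

$$(1-\lambda)(sv+ye)+\lambda(y+b)e$$

for some $\lambda\in[0,1]$ and $|b|\le|s|$. Here $\lambda$ is the difference quotient of $a$, or $0$ if $s=0$. Hence $T$ is nonexpansive, and $T0=0$.

The $e$-coordinate of $z_n$ is $G(g\circ s)(W_n)$. Let $\alpha=\sum_r(-1)^r\sum_{K_{r-1}<k\le K_r}\alpha_k$. By (3.3), this coordinate at $n=n_r$ is at least $\alpha+\beta/2-o(1)$ for even $r$ and at most $\alpha-\beta/2+o(1)$ for odd $r$. So $(z_n)$ diverges.

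*The space $X_\varepsilon$.* Choose $i_1<i_2<\cdots$ with $2^{-i_r}G1(W_{n_r})\le\beta/4$. With $\gamma=\varepsilon/4$, define

$$T(s,y)=\Big(\sigma(s),\ (I-D)y+\gamma\sum_rg_r(s)e_{i_r}\Big),\qquad u=(1,0).$$

Since $a$ vanishes only at $0$ and $D$ is injective, $F(T)=\{0\}$. If two points differ by $(s,y)$, their images differ by

$$(1-\lambda)\big(s,(I-D)y\big)+\lambda\big(0,(I-D)y+b\big)$$

with $\lambda\in[0,1]$ and $|b|\le\gamma|s|$. The first vector has norm at most $\|(s,y)\|_\varepsilon$. For the second, we have $\|(0,(I-D)y)\|_\varepsilon\le|y|$ and $\|(0,b)\|_\varepsilon\le2|b|$. Its squared norm is therefore at most

$$\big(|y|+\tfrac\varepsilon2|s|\big)^2\le s^2+|y|^2+\varepsilon|s||y|\le\|(s,y)\|_\varepsilon^2.$$

Thus $T$ is nonexpansive.

Let $y_r(W)$ be the $e_{i_r}$-coordinate of the value of $W$. It is nonnegative, and Lemma 2.8(a) gives

$$y_r=\gamma G(g_r\circ s)-2^{-i_r}Gy_r.$$

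By (3.2), $y_r\le\gamma$. Consequently $y_r(W_{n_r})\ge\gamma\beta/2-\gamma\beta/4$, and $\|z_{n_r}\|_\varepsilon\ge\gamma\beta/4$ for all $r$. ∎

The next two lemmas describe a scheme that does not leak. The first says that it rarely mixes masses of very different ages, where age means the number of applications of $T$.

**Lemma 3.5.** *Suppose that the scheme does not leak. For every summable $\varphi\ge0$ and every $\eta>0$, there are $m\ge1$ and $\delta>0$ such that*

$$\Lambda G\min(\widehat\varphi,\ \delta+R_{m,M})\le\eta\qquad\text{for all }M.$$

*Proof.* Consider the test family given for $s\ge0$ by

$$a_k(s)=\tfrac12\min\big(s,\tfrac1{k-1}\big)-\tfrac12\min\big(s,\tfrac1k\big),$$

where $1/0=\infty$. Here $a(s)=s/2$, so $s(W)=\mathbb E_W2^{-L}$, and $\sum_{k>K}a_k(s)=\frac12\min(s,1/K)$. As the scheme does not leak, $\Lambda G\min(s,\delta)\to0$ as $\delta\downarrow0$.

For each $\ell_0$ there is $C\ge1$ with $\varphi(\ell)\le C2^{-\ell}$ for $\ell\le\ell_0$. By Lemma 2.8(b),

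$$\Lambda G\min(\widehat\varphi,\delta)\le C\,\Lambda G\min(s,\delta)+\sum_{\ell>\ell_0}\varphi(\ell).$$

We can therefore fix $\delta>0$ with $\Lambda G\min(\widehat\varphi,2\delta)\le\eta/2$.

The sequence $M\mapsto\Lambda G(\widehat\varphi R_{0,M})$ is nondecreasing and bounded by $\sum\varphi$, so it is Cauchy. Hence there is $m\geq1$ with $\Lambda G(\widehat\varphi R_{m,M})\le\delta\eta/2$ for all $M$. It remains to use the inequality

$$\min(b,\delta+R)\le\min(b,2\delta)+bR/\delta\qquad(b,R\ge0).\qquad∎$$

We shall use the following consequence of convergence on $\ell_2$.

**(H)** For every nonexpansive $T:\ell_2\to\ell_2$ with $F(T)=\{0\}$ and every $u$, we have $|z_n|\to0$.

Write $B(m,M,\theta)=\{W:R_{m,M}(W)\ge\theta\}$.

**Lemma 3.6.** *Suppose that the scheme satisfies (H) and does not leak. Then there is $\theta>0$ such that, for every $m$, some $M$ satisfies $\Lambda h_{B(m,M,\theta)}\ge\theta$.*

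*Proof.* Suppose not. Put $\delta_k=2^{-k}$ and $\theta_k=\delta_k/8$. Choose $m_k$ such that $\Lambda h_{B(m_k,M,\theta_k)}<\theta_k$ for all $M$. Define a test family by

$$a_k(s)=\lambda_k(s-\delta_k)_+\quad(s\ge0),\qquad\lambda_k=\frac{\theta_k^2}{m_k+1}.$$

For $s\ge0$ we have $(\sigma(s)-\delta_k)_+\le(1-\lambda_k)(s-\delta_k)_+$. Convexity and induction in (2.3) give

$$(s(W)-\delta_k)_+\le\mathbb E_W(1-\lambda_k)^L. \tag{3.5}$$

Fix $k$. Choose $M\ge m_k$ with $(1-\lambda_{k+1})^M\le\delta_k/4$, and let $B=B(m_k,M,\theta_k)$. If $a_k(s(W))>0$, then $s(W)-\delta_{k+1}>\delta_k/2$. Applying (3.5) with $k+1$ gives $R_{0,M}(W)\ge2\theta_k$. Thus $W\in B$ or $R_{0,m_k}(W)\ge\theta_k$. It follows that

$$a_k\circ s\le(a\circ s)1_B+\frac{\lambda_k}{\theta_k}R_{0,m_k}.$$

By (3.2), $a\circ s+G(a\circ s)\le1$. Parts (d) and (b) of Lemma 2.8 now give $\Lambda A_k\le2\theta_k$. Therefore $\sum_k\Lambda A_k\le1/4$.

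Apply (H) to $x\mapsto\sigma(\langle x,e\rangle)e$ and $u=e$, where $e$ is a unit vector. This gives $\Lambda s=0$. By (3.2), $\Lambda(\sum_{k>K}A_k)\ge3/4$ for every $K$. So the scheme leaks, a contradiction. ∎

**Theorem 3.7.** *Every averaging scheme that satisfies (H) leaks.*

*Proof.* Suppose that the scheme satisfies (H) and does not leak, and take $\theta$ from Lemma 3.6. We construct a mapping that violates (H).

*Step 1: the spiral.* Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$, and order the space by these coordinates. Enumerate the pairs $(j,i)$ with $j\ge1$ and $1\le i\le2^j$ lexicographically by $k=1,2,\dots$. Let $K_j$ be the index of $(j,2^j)$. With $\vartheta_j=\pi/2^{j+1}$, put

$$\gamma_k=\cos(i\vartheta_j)e_{j-1}+\sin(i\vartheta_j)e_j,\qquad\nu_k=-\sin(i\vartheta_j)e_{j-1}+\cos(i\vartheta_j)e_j.$$

Let $\gamma_0=e_0$, $\rho_0=1$, $\rho_k=\rho_{k-1}\cos\vartheta_j$ and $w_k=\rho_k\gamma_k$. Since $\sum2^j\vartheta_j^2<\infty$, we have $\rho:=\inf\rho_k>0$. All $w_k$ are nonnegative and have norm at most one. With $t_k=\rho_{k-1}\sin\vartheta_j\le1$, direct computation gives

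$$w_k-w_{k-1}=t_k\nu_k,\qquad\langle w_l,\nu_k\rangle\le0\ \ (l\le k),\qquad\langle w_l,\nu_k\rangle\ge0\ \ (l\ge k). \tag{3.6}$$

In particular, $\langle w_k,\nu_k\rangle=0$ and $\langle w_{k-1},\nu_k\rangle=-t_k$.

Let $P_kx=x+\langle x,\nu_k\rangle_-\,\nu_k$ be the projection onto the half-space $\{\langle x,\nu_k\rangle\ge0\}$. It preserves order, because its two linear pieces $I$ and $I-\nu_k\otimes\nu_k$ have nonnegative matrices. For rates $0<\lambda_k\le2^{-k}$, define

$$S_K=I+\sum_{k\le K}\lambda_k(P_k-I),\qquad K\le\infty.$$

These mappings are nonexpansive, preserve order and fix $0$. Comparing both $\xi$ and $x$ with $\max(\xi,x)$ gives

$$|(S_K\xi-S_Kx)_+|\le|(\xi-x)_+|. \tag{3.7}$$

Put $Tx=S_\infty(x_+)$ and $u=e_0$. If $Tx=x$, then $x\ge0$ and

$$0=\langle x-S_\infty x,x\rangle=\sum_k\lambda_k\langle x,\nu_k\rangle_-^2.$$

As $\nu_{K_j}=-e_{j-1}$, this forces $x=0$. So $T$ is nonexpansive and $F(T)=\{0\}$.

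*Step 2: the rates.* Let $(Y_\ell)$ be the auxiliary chain on $\mathbb N_0$ that starts at $0$, moves from $k-1$ to $k$ with probability $\lambda_k$, and otherwise stays. Put $q_k(\ell)=\mathbb P(Y_\ell=k)$. Then $q_{k-1}$ depends only on $\lambda_1,\dots,\lambda_k$, and

$$\sum_\ell q_{k-1}(\ell)=\frac1{\lambda_k},\qquad\mathbb P(Y_\ell\ge k)\le\ell\lambda_k. \tag{3.8}$$

Let $\beta=\rho\theta^2/8$. Once $\lambda_1,\dots,\lambda_k$ are chosen, Lemma 3.5 gives $m_k,\delta_k$ with

$$\Lambda G\min(\widehat q_{k-1},\ \delta_k+R_{m_k,M})\le\beta2^{-k}\qquad\text{for all }M. \tag{3.9}$$

We choose the rates successively, so small that

$$\lambda_k\sum_{l<k}\lambda_l^{-1}\le\beta2^{-k},\qquad m_{k-1}\lambda_k\le\delta_{k-1}\qquad(k\ge2). \tag{3.10}$$

Step 4 adds finitely many further upper bounds on each $\lambda_k$. These too depend only on the earlier rates.

*Step 3: the truncated mapping.* Let $K=K_j$, and suppose that $\lambda_1,\dots,\lambda_K$ have been chosen. Let $x(W)$ be the value of $W$ for $S_K$ and $u=e_0$, and let $y(W)=\langle x(W),e_j\rangle\ge0$. We claim that

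$$\Lambda y\ge2\beta. \tag{3.11}$$

The law of $Y'_\ell=\min(Y_\ell,K)$ depends only on the rates already chosen. Take $m$ such that $\mathbb P(Y'_\ell=K)\ge1/2$ for all $\ell\ge m$. Take $M$ from Lemma 3.6, and let $B=B(m,M,\theta)$. Define

$$v(\ell)=\mathbb E\,w_{Y'_\ell},\qquad\xi(W)=\mathbb E_W\big[v(L)1_{L\le M}\big],\qquad\xi^*(W)=\mathbb E_W\big[v(L+1)1_{L\le M}\big].$$

Taking $Y'$ independent of $L$, put $b_l(W)=\mathbb P_W(L\le M,\ Y'_L=l)$. Then

$$\xi=\sum_{l=0}^Kb_lw_l,\qquad\xi^*=\xi+\sum_{k=1}^K\lambda_kt_kb_{k-1}\nu_k.$$

By (3.6), $-\langle\xi,\nu_k\rangle=t_kb_{k-1}+r-r'$, where $0\le r\le\sum_{l\le k-2}b_l$ and $0\le r'\le\sum_{l>k}b_l$. Hence

$$|\xi^*-S_K\xi|\le f:=\sum_{k=1}^K\lambda_k\Big[\sum_{l\le k-2}b_l+\min\Big(b_{k-1},\sum_{l>k}b_l\Big)\Big]. \tag{3.12}$$

We have $b_l\le\widehat q_l$ for $l<K$. The minimum in (3.12) vanishes for $k=K$. For $k<K$, (3.8) and (3.10) give

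$$\sum_{l>k}b_l\le m_k\lambda_{k+1}+R_{m_k,M}\le\delta_k+R_{m_k,M}.$$

Lemma 2.8(b) and (3.8)–(3.10) therefore yield

$$\Lambda Gf\le2\beta. \tag{3.13}$$

Since $v\ge0$, conditioning on the first move of the chain gives

$$\xi(W)\le\pi(W)e_0+\sum_V\pi(W,V)\xi^*(V).$$

Together with (2.3), (3.7) and (3.12), this shows that $e=|(\xi-x)_+|$ satisfies $e\le\Pi(e+f)$. Thus $e\le Gf$, and

$$y+Gf\ \ge\ \langle\xi,e_j\rangle\ \ge\ \rho\,b_K\ \ge\ \tfrac\rho2R_{m,M}.$$

For $k\le K$ we have $\langle\nu_k,e_j\rangle\ge0$, so $S_K$ does not decrease the $e_j$-coordinate. Hence $y\ge\Pi y$. Also $Gf\ge\Pi Gf$. Lemma 2.8(c) now gives $y+Gf\ge\frac{\rho\theta}2h_B$, and therefore

$$\Lambda y+\Lambda Gf\ge\rho\theta^2/2=4\beta.$$

With (3.13), this proves (3.11).

*Step 4: the full mapping.* After choosing $\lambda_1,\dots,\lambda_{K_j}$, use (3.11) to select $n_j\ge j$ with $y(W_{n_j})\ge3\beta/2$. Require all later rates to satisfy

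$$\lambda_k\,G1(W_{n_j})\le\beta2^{-k-1}\qquad(k>K_j).$$

All values of words lie in the positive part of the unit ball. There we have $|Tx-S_{K_j}x|\le\sum_{k>K_j}\lambda_k$. By Lemma 2.8(a), the values of $W_{n_j}$ for $T$ and for $S_{K_j}$ differ by at most

$$G1(W_{n_j})\sum_{k>K_j}\lambda_k\le\beta/2.$$

So $|z_{n_j}|\ge\beta$ for every $j$, which contradicts (H). ∎

**Theorem 3.8.** *An averaging scheme that converges on $\ell_2$ converges on no nonsmooth two-dimensional normed space.*

*Proof.* Such a scheme satisfies (H). Apply Theorem 3.7 and Lemma 3.4. ∎

*Proof of Theorem 2.7.* If the scheme satisfies (H), then (i) follows from Theorem 3.7 and Lemma 3.4. Otherwise, transfer a mapping that violates (H) to the hyperplane $\{s=0\}$ of $X_\varepsilon$, and precompose it with the norm one projection onto that hyperplane. This proves (i). Part (ii) is Lemma 3.2. Part (iii) follows from (i) and (ii) if $(p,c)\neq(2,2)$, and from Theorem 1.1 if $p=c=2$. ∎

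**Theorem 3.9.** *For an infinite-dimensional Banach space $X$, the following are equivalent.*

*(a) $X$ is uniformly smooth.*

*(b) Some averaging scheme converges on every Banach space finitely representable in $X$.*

*(c) Some averaging scheme is uniformly metastable on $X$.*

*When these conditions hold, (1.1) serves in both (b) and (c).*

*Proof.* Assume (a). Then (b) follows from Theorem 1.1. Suppose that (1.1) fails Definition 2.5 for some $\delta$ and $g$. For each $k$ choose $(C_k,T_k,u_k)$ for which no $N\le k$ works, translated so that $u_k=0$.

The ultraproduct of the $T_k$ is a nonexpansive self-mapping $T$ of a bounded closed convex subset of the uniformly smooth space $X_{\mathcal U}$. By Theorem 1.1, some $N$ satisfies $\|z_n-Tz_m\|<\delta$ for all $n,m\in[N,N+g(N)]$. These finitely many strict inequalities hold for some $T_k$ with $k\ge N$, a contradiction. Thus (c) holds.

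Now assume that (a) fails. There are unit vectors $x_k,y_k$, numbers $t_k\downarrow0$ and $\gamma>0$ such that

$$\|x_k+ty_k\|+\|x_k-ty_k\|\ge2+\gamma t$$

for $t=t_k$. By convexity this holds for all $t\ge t_k$. The classes of $(x_k)$ and $(y_k)$ therefore span a nonsmooth plane $E\subseteq X_{\mathcal U}$. Both $E$ and $\ell_2$ are finitely representable in $X$, so (b) fails by Theorem 3.8.

To exclude (c), take any scheme. By Theorem 3.8, it fails to converge to a fixed point for some $(T,u)$ in $Y=E$ or $Y=\ell_2$. After translating and rescaling, $T0=0$ and $\|u\|\le1/4$. There are then $\delta>0$ and $g$ such that every interval $[N,N+g(N)]$ contains $n,m$ with $\|z_n-Tz_m\|>2\delta$.

Suppose that $\Phi$ satisfies Definition 2.5 for these $\delta$ and $g$. The intervals with $N\le\Phi$ involve only finitely many words $W_n$ and $TW_n$. If $Y=\ell_2$, replace $Y$ by the span of the values of all their subwords, and compose $T$ with the orthogonal projection onto this span. Those values do not change, so we may assume that $Y$ is finite-dimensional.

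For $0<\eta<1$, choose a norm on $Y$ with $\|\cdot\|\le\|\cdot\|'\le(1+\eta)\|\cdot\|$ that makes $Y$ isometric to a subspace of $X$. The mapping $T/(1+\eta)$ is nonexpansive for $\|\cdot\|'$. It preserves the set $\{\|y\|\le1/4\}$, whose diameter in the new norm is at most $1$. As $\eta\to0$, the values of our finitely many words tend to their values for $T$. For small $\eta$, no $N\le\Phi$ works, a contradiction. ∎

Implicit steps and randomization do not avoid the obstruction. Let $J_\lambda=(I+\lambda(I-T))^{-1}$, $\lambda>0$, be the resolvent of the accretive operator $I-T$. The points $J_\lambda u$ form Browder's curve.

**Corollary 3.10.** *Allow the additional rule $W\mapsto J_\lambda W$ in Definition 2.4. Let each $W_n$ be random, with a Borel law on shapes and coefficients that does not depend on $(T,u)$. For every $\varepsilon\in(0,1)$ there are a nonexpansive $T:X_\varepsilon\to X_\varepsilon$ with $F(T)=\{0\}$ and a point $u$ such that $z_n$ does not tend to $0$ in probability.*

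*Proof.* If $T0=0$, all values lie in the ball of radius $\|u\|_\varepsilon$. The point $J_\lambda x$ is the fixed point of the contraction $y\mapsto(x+\lambda Ty)/(1+\lambda)$. Starting from $x$, $k$ iterations approximate it within $2(\lambda/(1+\lambda))^k\|u\|_\varepsilon$. Changing a coefficient $t$ by $\delta$ changes a convex combination by at most $2\delta\|u\|_\varepsilon$. All the operations are nonexpansive, so these errors at most add.

Now replace the resolvents by finitely many iterations, retain finitely many shapes, round the coefficients, and average the resulting words. This produces an ordinary word $W_n'$ whose value is within $\|u\|_\varepsilon/n$ of $\mathbb Ez_n$ for all such $(T,u)$. Theorem 2.7(i), applied to $(W_n')$, gives $(T,u)$ with $\limsup\mathbb E\|z_n\|_\varepsilon>0$. As the $z_n$ are uniformly bounded, the claim follows. ∎

## 4. Examples

**Example 4.1.** Each space in Theorem 3.8, taken alone, admits a convergent scheme. The iteration (1.1) converges on $\ell_2$. The iteration $x_{n+1}=\frac12(x_n+Tx_n)$ converges on every finite-dimensional normed space, by Ishikawa's theorem [12]. So the first leaks and the second does not.

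The effect of leaking can be computed exactly for Browder's curve. In a nonsmooth plane, with $v,e$ as in Lemma 3.4, let

$$T(sv+ye)=(y+g(s))e,\qquad g(s)=\tfrac s2\sin\log|s|,\qquad g(0)=0.$$

This mapping is nonexpansive because $g$ is $1$-Lipschitz. The solution of $x_t=tv+(1-t)Tx_t$ is

$$x_t=tv+\tfrac{1-t}2(\sin\log t)\,e,$$

which has no limit as $t\downarrow0$.

**Example 4.2.** Theorem 2.7 does not extend to methods that compare distances. Let $X$ be complete and $p$-uniformly convex with any parameter $c>0$. Let $T:X\to X$ be nonexpansive with $F(T)\ne\emptyset$, and put $Kx=\frac12x\oplus\frac12Tx$. Compute $z_n$ as follows.

> Set $y=u$. For $j=1,\dots,n$ in turn, repeat the following step while some $m\le n$ satisfies $d(y,K^my)>2^{-j}$: take the least such $m$ and replace $y$ by $\frac12y\oplus\frac12K^my$. Let $z_n$ be the final $y$.

Then $(z_n)$ converges strongly to a fixed point of $T$.

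*Proof.* For $v\in F(T)$, (1.2) gives

$$d(Kx,v)^p\le d(x,v)^p-\tfrac c8d(x,Tx)^p. \tag{4.1}$$

Using (1.2) again, each replacement at stage $j$ lowers $d(y,v)^p$ by at least $\frac c82^{-jp}$. Every stage therefore ends, even if the restriction $m\le n$ is removed. Let $y_j$ be the point reached after stage $j$ without this restriction. For all large $n$, the restricted and unrestricted computations agree through stage $j$.

The sequence $(K^my_j)_m$ stays within $2^{-j}$ of $y_j$, and $d(K^my_j,TK^my_j)\to0$ by (4.1). We use Edelstein's asymptotic centre [7]. By (1.2) and completeness, the function $x\mapsto\limsup_md(x,K^my_j)$ has a unique minimizer $v_j$. This function does not increase under $T$, so $v_j\in F(T)$. Moreover, $d(v_j,y_j)\le2^{1-j}$.

Later replacements do not increase the distance to $v_j$. Hence $d(z_n,v_j)\le2^{1-j}$ for all large $n$. So $(z_n)$ is Cauchy, and its limit lies in the closed set $F(T)$. ∎

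## 5. Conclusion

For averaging schemes, the assumption $c\ge2$ in [13] cannot be replaced by any other admissible choice of $(p,c)$, even after a complete redesign of the iteration. Individual spaces in the other classes, such as $L^p$, can still admit convergent schemes. Theorem 3.9 identifies the reason: for an infinite-dimensional Banach space, convergence on all spaces finitely representable in it is possible exactly under uniform smoothness, and then Halpern's iteration already achieves it.

A method that works on a whole class with $(p,c)\ne(2,2)$ must use something beyond prescribed convex combinations. For the fixed point problem, Example 4.2 shows that comparisons of distances are enough. Our proofs use the nonnegativity of the weights in (2.3), and we have not settled whether Theorem 2.7(i) extends to linear methods with prescribed coefficients of both signs.
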